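\documentclass{article}

\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Prob}{\mathcal{P}}
\newcommand{\form}{\mathfrak{a}}
\DeclareMathOperator{\Supp}{Supp}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{hypothesis}{Hypothesis}

\title{Two-layer neural networks and Schr\"odinger eigenfunctions:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider the constrained Wasserstein gradient flow with which Dus and Ehrlacher train an infinitely wide two-layer network on the Neumann Schr\"odinger eigenvalue problem. They showed that this flow exists for all time and that, if it converges from a suitably spread initial measure, its limit represents an eigenfunction. We give a short, self-contained proof under the same hypotheses.

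The limit is identified by means of the intermediate value theorem and a single function that is eventually monotone along all characteristics. These replace a relative homology computation, three barrier arguments and the superposition principle. The flow itself comes from one application of the Cauchy--Lipschitz theorem. The density of the features, assumed in the original work, is proved as well.
\end{abstract}

\section{Introduction}

The purpose of this note is to simplify the analysis of a neural-network method for the eigenvalue problem
\begin{equation}\label{eq:eigen}
\left\{
\begin{aligned}
-\Delta u+Wu&=\lambda u&&\text{in }\Omega:=[0,1]^d,\\
\partial_nu&=0&&\text{on }\partial\Omega.
\end{aligned}
\right.
\end{equation}
In \cite{DE}, Dus and Ehrlacher represent $u$ by a probability measure on the parameters of a neuron. They let this measure follow the Wasserstein gradient flow of the energy under the constraint $\|u\|_{L^2}=1$. Their main result is that the flow is globally defined and that, for a suitable initialization, its limit represents a solution of \eqref{eq:eigen} whenever this limit exists \cite[Theorems 3--5]{DE}.

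The strategy behind such results is due to Chizat and Bach \cite{CB}, and was applied to the Poisson problem in \cite{DEP}. If the limit is not a solution, a regular level set of the limiting potential bounds a region in which neurons are trapped and their output weights grow without bound. One then has to show that some mass reaches this region. For this, \cite{CB} combines degree theory with a study of the trajectories that cross the level set. In \cite{DE} it takes relative homology and an asymptotic sign separation theorem. Nguyen and Pham \cite{NP} propagate the support by a homotopy argument in a related setting. Petit, Poon and Peyr\'e \cite{PPP} recently corrected and extended the construction of escape regions for unconstrained problems. They assume an initial measure of full support, so that every open set carries mass at all times. This shortcut is not available in \cite{DE}, where the initial support is compact and is only known to contain a piece of hypersurface.

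We keep the strategy of \cite{CB,DE} and carry it out differently. A neuron with output weight $a$ and inner parameter $\omega$ moves according to $\dot a=g_t(\omega)$, $\dot\omega=a\nabla g_t(\omega)$, for some scalar function $g_t$. Our main observation is the identity
\begin{equation}\label{eq:identity}
\frac{d}{dt}\bigl[a\,h(\omega)\bigr]=h\,g_t+a^2\,\nabla h\cdot\nabla g_t,
\end{equation}
valid for every $C^1$ function $h$. Its right-hand side does not depend on the sign of $a$. When $h$ is a suitable cutoff of $\lim_{t\to\infty} g_t$, both terms are nonnegative everywhere for large $t$. The single function $a\,h(\omega)$ then shows both that the escape region is reached and that it is never left. It does the work of \cite[Theorem 6, Proposition 8, Corollary 1]{DE}, with no discussion of entrance times, exit times or normal vectors.

The second simplification is topological. We do not push the initial hypersurface forward. We pull one line backward, and the intermediate value theorem replaces \cite[Lemmas 12 and 13]{DE}. That invertibility of the flow helps to track supports is a known idea: it is remarked in \cite[Appendix C]{CB}, and used for fully supported measures in \cite{PN,PPP}.

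The third concerns existence. Following the standard Lagrangian view of mean-field equations (see for instance \cite{NP}), we solve an ordinary differential equation for the transport map in a Banach space. This removes the chain rule, the geodesic comparison and the Wasserstein stability estimates of \cite[Lemmas 4--7]{DE}.

From \cite{DE} we retain the use of Sard's theorem, inequality \eqref{eq:nondeg} and the resulting bound on the multiplier, the energy identity, and Lemma~\ref{lem:cont}. No result of \cite{DE} is used without proof.

Section~\ref{sec:prelim} describes the model and Section~\ref{sec:main} states the theorems. Existence is proved in Section~\ref{sec:exist} and the limit is identified in Section~\ref{sec:conv}.

\medskip
\noindent\underline{\textbf{Notation:}} We write $\lesssim$ for an inequality up to a constant that depends only on $d$, $W$ and the activation function. The scalar product and norm of $L^2(\mu)$ are $\langle\cdot,\cdot\rangle_\mu$ and $\|\cdot\|_\mu$. The spaces $L^2$ and $H^1$ are taken over $\Omega$.

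\section{Preliminaries and notation}\label{sec:prelim}

This section recalls the setting of \cite{DE}.

\subsection{Problem setting}

Fix $d\ge2$ and $W\in L^\infty(\Omega;\R)$. For $u,v\in H^1$, put
\[
\form(u,v):=\int_\Omega\bigl(\nabla u\cdot\nabla v+Wuv\bigr)\,dx,
\qquad \E(u):=\tfrac12\form(u,u).
\]
A nonzero $u\in H^1$ is an eigenfunction of \eqref{eq:eigen} with eigenvalue $\lambda$ when $\form(u,v)=\lambda\langle u,v\rangle_{L^2}$ for all $v\in H^1$.

\subsection{Activation function}

The activation $\sigma$ is any $C^\infty$ function on $\R$ that vanishes outside $(-2,2)$ and is not identically zero. Any other compact support can be handled by changing the number $2$ in \eqref{eq:B} below.

This covers the activation $\sigma_{H,\tau}(y)=\sigma_\tau(y+1)-\sigma_\tau(2y)+\sigma_\tau(y-1)$ of \cite{DE}. There $\tau\ge1$, and $\sigma_\tau$ is the convolution of $\max(\cdot,0)$ with a smooth even probability density supported in $[-1/\tau,1/\tau]$. Indeed, $\sigma_\tau(y)=\max(y,0)$ for $|y|\ge1$, so $\sigma_{H,\tau}(y)=0$ for $|y|\ge2$, while $\sigma_{H,\tau}(-1)=\sigma_\tau(0)>0$. We drop the index $\tau$ throughout.

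\subsection{Networks of infinite width}

Let $M:=S^{d-1}\times\R$ and $\Theta:=\R\times M$, with their product Riemannian metrics and gradients $\nabla$. We write $\theta=(a,\omega)\in\Theta$ and $\omega=(w,b)\in M$, and set
\[
\varphi_\omega(x):=\sigma(w\cdot x+b),\qquad \Phi(a,\omega):=a\varphi_\omega.
\]
The map $\omega\mapsto\varphi_\omega$ is $C^\infty$ from $M$ to $H^1$. Since $|w\cdot x|\le\sqrt d$ on $\Omega$, it vanishes outside the compact set
\begin{equation}\label{eq:B}
B:=S^{d-1}\times[-\sqrt d-2,\sqrt d+2].
\end{equation}
Let $\Prob_2(\Theta)$ be the space of probability measures with finite second moment, with the Wasserstein distance $W_2$. The network associated with $\mu$ and the constraint set are
\[
u_\mu:=\int_\Theta\Phi\,d\mu\in H^1,
\qquad X:=\{\mu\in\Prob_2(\Theta):\|u_\mu\|_{L^2}=1\}.
\]
The functions
\[
q_\mu(\omega):=\form(u_\mu,\varphi_\omega),
\qquad c_\mu(\omega):=\langle u_\mu,\varphi_\omega\rangle_{L^2}
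\]
are $C^\infty$ and supported in $B$. They depend linearly on $u_\mu$, and
\begin{equation}\label{eq:qc}
\|q_\mu\|_{C^2}+\|c_\mu\|_{C^2}\lesssim\|u_\mu\|_{H^1}.
\end{equation}
On $X$, the first variations of the energy and of the constraint are $V_\mu:=aq_\mu(\omega)$ and $C_\mu:=ac_\mu(\omega)$. For $u_\mu\neq0$, the Lagrange multiplier (called $\sigma_\mu$ in \cite{DE}) is
\begin{equation}\label{eq:lambda}
\lambda_\mu:=\frac{\langle\nabla V_\mu,\nabla C_\mu\rangle_\mu}{\|\nabla C_\mu\|_\mu^2}
=\frac{\int\bigl(q_\mu c_\mu+a^2\,\nabla q_\mu\cdot\nabla c_\mu\bigr)\,d\mu}
{\int\bigl(c_\mu^2+a^2|\nabla c_\mu|^2\bigr)\,d\mu}.
\end{equation}
The denominator is positive, because $c_\mu=\partial_aC_\mu$ and hence
\begin{equation}\label{eq:nondeg}
\|u_\mu\|_{L^2}^2=\int a\,c_\mu\,d\mu\le\|a\|_\mu\,\|\nabla C_\mu\|_\mu.
\end{equation}
With $g_\mu:=\lambda_\mu c_\mu-q_\mu$, the constrained potential and the velocity field are
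\begin{equation}\label{eq:v}
V^C_\mu:=V_\mu-\lambda_\mu C_\mu=-a\,g_\mu(\omega),
\qquad v_\mu:=-\nabla V_\mu^C=(g_\mu,\,a\nabla g_\mu).
\end{equation}
The choice of $\lambda_\mu$ gives
\begin{equation}\label{eq:orth}
\langle\nabla C_\mu,v_\mu\rangle_\mu=0,
\qquad \langle\nabla V_\mu,v_\mu\rangle_\mu=-\|v_\mu\|_\mu^2.
\end{equation}

\subsection{Classical tools}

Besides basic Fourier analysis and the Cauchy--Lipschitz theory of differential equations, we use two classical facts.
\begin{itemize}
\item If $\mu_n\to\mu$ in $W_2$, then $\int f\,d\mu_n\to\int f\,d\mu$ for every continuous $f$ of at most quadratic growth \cite[Definition 6.8 and Theorem 6.9]{Villani}.
\item Sard's theorem \cite{Sard}: the critical values of a $C^\infty$ function $M\to\R$ form a set of Lebesgue measure zero.
\end{itemize}

\section{Main theoretical results}\label{sec:main}

The three statements below contain Theorems 3, 4 and 5 of \cite{DE}, in this order.

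\subsection{Existence of the gradient curve}

\begin{theorem}\label{th:exist}
For every compactly supported $\mu_0\in X$, there is a locally Lipschitz curve $(\mu_t)_{t\ge0}$ in $(X,W_2)$, starting at $\mu_0$, with the following properties.
\begin{itemize}
\item[(i)] It solves $\partial_t\mu_t+\operatorname{div}(v_{\mu_t}\mu_t)=0$ in $\mathcal D'((0,\infty)\times\Theta)$.
\item[(ii)] On each bounded time interval, $\Supp\mu_t$ stays in a fixed compact set.
\item[(iii)] The field $v_{\mu_t}$ has a flow $\chi(t,s,\cdot)$ on $\Theta$, defined for all $s,t\ge0$, and $\mu_t=\chi(t,0,\cdot)_\#\mu_0$.
\item[(iv)] $\displaystyle\int_0^\infty\|v_{\mu_t}\|_{\mu_t}^2\,dt\le D:=\E(u_{\mu_0})+\tfrac12\|W\|_{L^\infty}$.
\end{itemize}
It is the only continuous curve in $X$ that starts at $\mu_0$ and satisfies (i) and (ii).
\end{theorem}

\subsection{Limit of the gradient curve}

\begin{hypothesis}\label{hyp}
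The measure $\mu_0$ belongs to $X$, and its support is compact and contains $\{0\}\times B$.
\end{hypothesis}

\begin{theorem}\label{th:conv}
Under Hypothesis~\ref{hyp}, suppose that the curve of Theorem~\ref{th:exist} has a limit $\mu^\star$ in $W_2$ as $t\to\infty$. Then $\mu^\star\in X$, and $V^C_{\mu^\star}$ vanishes on all of $\Theta$.
\end{theorem}

By the next theorem, $u_{\mu^\star}$ is then a normalized eigenfunction. The proof is the classical Fourier argument for universal approximation; compare \cite{HSW}.

\begin{theorem}\label{th:eigen}
Let $\mu\in X$ satisfy $V_\mu^C\equiv0$. Then $u_\mu$ is an eigenfunction of \eqref{eq:eigen} with eigenvalue $\lambda_\mu$.
\end{theorem}

\begin{proof}
By assumption, the continuous linear form $\ell:=\form(u_\mu,\cdot)-\lambda_\mu\langle u_\mu,\cdot\rangle_{L^2}$ on $H^1$ vanishes at every $\varphi_\omega$. Extend it linearly to complex-valued functions. For $r\in\R$ and $w\in S^{d-1}$, we have in $H^1$
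\[
\int_\R e^{-irb}\varphi_{(w,b)}\,db=\widehat\sigma(r)\,e^{irw\cdot x},
\qquad \widehat\sigma(r):=\int_\R e^{-iry}\sigma(y)\,dy.
\]
The function $\widehat\sigma$ is entire and not identically zero, so its zeros are isolated. Hence $\ell(e^{i\xi\cdot x})=0$ for a dense set of $\xi\in\R^d$, and by continuity for all $\xi$. In particular, $\ell$ vanishes at the products $\prod_j\cos(\pi k_jx_j)$, $k\in\{0,1,2,\dots\}^d$. These eigenfunctions of the Neumann Laplacian form an orthogonal basis of $H^1$, so $\ell=0$.
\end{proof}

\section{Proof of existence}\label{sec:exist}

\subsection{Continuity of the potential and characteristics}

\begin{lemma}\label{lem:cont}
The set $X$ is closed in $\Prob_2(\Theta)$, and $\mu\mapsto g_\mu$ is continuous on $X$ for the $C^2$ norm.
\end{lemma}

\begin{proof}
Let $\mu_n\in X$ tend to $\mu$. We have $\|\Phi(\theta)-\Phi(\theta')\|_{H^1}\lesssim(1+|a|)\operatorname{dist}(\theta,\theta')$. Integrating against an optimal plan and using the Cauchy--Schwarz inequality gives
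\[
\|u_\mu-u_{\mu_n}\|_{H^1}\lesssim(1+\|a\|_\mu)\,W_2(\mu,\mu_n)\longrightarrow0.
\]
Thus $\mu\in X$. By linearity and \eqref{eq:qc}, $q_{\mu_n}\to q_\mu$ and $c_{\mu_n}\to c_\mu$ in $C^2$. In the two integrals that define $\lambda_{\mu_n}$ in \eqref{eq:lambda}, replacing $q_{\mu_n},c_{\mu_n}$ by $q_\mu,c_\mu$ therefore costs $o(1)\int(1+a^2)\,d\mu_n=o(1)$. The new integrands are independent of $n$, continuous and of at most quadratic growth, so their integrals converge. The limiting denominator is positive by \eqref{eq:nondeg}. Hence $\lambda_{\mu_n}\to\lambda_\mu$, and $g_{\mu_n}\to g_\mu$ in $C^2$.
\end{proof}

Given a continuous curve $(\mu_t)_{t\ge0}$ in $X$, write $u_t,g_t,v_t$ for $u_{\mu_t},g_{\mu_t},v_{\mu_t}$. Its \emph{characteristics} are the integral curves of $v_t$, that is, the solutions of
\begin{equation}\label{eq:char}
\dot a=g_t(\omega),\qquad\dot\omega=a\nabla g_t(\omega).
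\end{equation}
By Lemma~\ref{lem:cont}, the right-hand side and its derivative in $\theta$ are continuous in $(t,\theta)$. Moreover, on $[0,T]$,
\begin{equation}\label{eq:speed}
|\dot a|\le G_T,\qquad|\dot\omega|\le G_T|a|,
\qquad\text{where } G_T:=\max_{0\le t\le T}\|g_t\|_{C^1}.
\end{equation}
So characteristics do not blow up in either time direction. They define a $C^1$ flow: for $s,t\ge0$, $\chi(t,s,\theta)$ is the position at time $t$ of the characteristic that is at $\theta$ at time $s$.

\subsection{Construction of the flow}

\begin{proof}[Proof of Theorem~\ref{th:exist}]
\emph{Step 1: an equation for the transport map.}
Extend $\Phi$ to the open set $U:=\{(a,w,b)\in\R^{d+2}:w\neq0\}$ by $\Phi(a,w,b):=\Phi(a,w/|w|,b)$. With Euclidean gradients, \eqref{eq:lambda}--\eqref{eq:v} make sense for every compactly supported probability measure $\mu$ on $U$ with $u_\mu\neq0$. The potentials do not depend on $|w|$, so their gradients are orthogonal to $(0,w,0)$. In particular, on $\Theta$ we recover the previous definitions.

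Let $K:=\Supp\mu_0$. In the Banach space $C(K;\R^{d+2})$, consider the open set $\mathcal U$ of maps $Z:K\to U$ with $u_{Z_\#\mu_0}\neq0$, and the equation
\begin{equation}\label{eq:ode}
\dot Z_t=F(Z_t),\qquad Z_0=\mathrm{id}_K,\qquad\text{where } F(Z):=v_{Z_\#\mu_0}\circ Z.
\end{equation}
Since $\Phi$ is smooth and $Z(K)$ is compact, the maps $Z\mapsto\Phi\circ Z$ and $Z\mapsto(\partial_j\Phi)\circ Z$ are locally Lipschitz from $\mathcal U$ to $C(K;H^1)$. For $\mu=Z_\#\mu_0$ we have
\[
u_\mu=\int_K\Phi\circ Z\,d\mu_0,\qquad
(\partial_jV_\mu)\circ Z=\form\bigl(u_\mu,(\partial_j\Phi)\circ Z\bigr),\qquad
(\partial_jC_\mu)\circ Z=\bigl\langle u_\mu,(\partial_j\Phi)\circ Z\bigr\rangle_{L^2},
\]
and $\lambda_\mu$ is a quotient of $L^2(\mu_0)$ scalar products of the last two fields. Thus $F$ is built from locally Lipschitz maps by bounded linear and bilinear operations and one division by a positive scalar. It is therefore locally Lipschitz, and \eqref{eq:ode} has a unique maximal solution in $\mathcal U$, defined on some interval $[0,T_*)$.

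This solution preserves $|w|$, so $Z_t(K)\subset\Theta$. Put $\mu_t:=(Z_t)_\#\mu_0$. The coupling $(Z_s,Z_t)_\#\mu_0$ shows that this curve is locally Lipschitz. Differentiating $\int f\circ Z_t\,d\mu_0$ for $f\in C_c^\infty(\Theta)$ gives (i) on $(0,T_*)$.

\medskip\noindent
\emph{Step 2: constraint and energy.}
Differentiating $u_t=\int\Phi\circ Z_t\,d\mu_0$ gives $\dot u_t=\int D\Phi[v_t]\,d\mu_t$ in $H^1$. By \eqref{eq:orth},
\[
\frac{d}{dt}\,\tfrac12\|u_t\|_{L^2}^2=\langle\nabla C_{\mu_t},v_t\rangle_{\mu_t}=0,
\qquad
\frac{d}{dt}\,\E(u_t)=\langle\nabla V_{\mu_t},v_t\rangle_{\mu_t}=-\|v_t\|_{\mu_t}^2.
\]
Hence, for $t<T_*$, we have $\mu_t\in X$ and
\begin{equation}\label{eq:energy}
\tfrac12\|\nabla u_t\|_{L^2}^2+\int_0^t\|v_s\|_{\mu_s}^2\,ds\le D.
\end{equation}

\medskip\noindent
\emph{Step 3: the solution is global.}
Since $\|\dot Z_s\|_{\mu_0}=\|v_s\|_{\mu_s}$, inequality \eqref{eq:energy} gives
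\[
\|a\|_{\mu_t}\le\|a\|_{\mu_0}+\int_0^t\|v_s\|_{\mu_s}\,ds\le\|a\|_{\mu_0}+\sqrt{Dt}.
\]
By \eqref{eq:qc} and \eqref{eq:nondeg},
\[
|\lambda_{\mu_t}|\le\frac{\|\nabla V_{\mu_t}\|_{\mu_t}}{\|\nabla C_{\mu_t}\|_{\mu_t}}
\lesssim\|u_t\|_{H^1}\,(1+\|a\|_{\mu_t})\,\|a\|_{\mu_t}.
\]
Suppose that $T_*<\infty$. Then $\|u_t\|_{H^1}$ and $\lambda_{\mu_t}$ are bounded on $[0,T_*)$, and so is $\|g_t\|_{C^1}$. Each path $t\mapsto Z_t(\theta)$ solves \eqref{eq:char}, so \eqref{eq:speed} bounds first $a$ and then $\dot Z_t$, uniformly on $[0,T_*)\times K$. Thus $Z_t$ has a uniform limit as $t\uparrow T_*$. This limit takes values in $\Theta$ and its network has unit norm, so it lies in $\mathcal U$. The solution can then be continued, a contradiction.

So $T_*=\infty$. The measure $\mu_t$ is supported in $Z_t(K)$, which gives (ii). We have $Z_t=\chi(t,0,\cdot)|_K$, which gives (iii), and \eqref{eq:energy} gives (iv).

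\medskip\noindent
\emph{Step 4: uniqueness.}
Let $(\nu_t)$ be a continuous curve in $X$ that starts at $\mu_0$ and satisfies (i) and (ii), and let $\widetilde\chi$ be its flow. Fix $t>0$ and $f\in C_c^\infty(\Theta)$. The function $f_s(\theta):=f(\widetilde\chi(t,s,\theta))$ is $C^1$ in $(s,\theta)$ and solves $\partial_sf_s+v_{\nu_s}\cdot\nabla f_s=0$. By (ii) and smoothing, it can be used as a test function in (i), so $\int f_s\,d\nu_s$ is constant on $[0,t]$. This means that $\nu_t=\widetilde\chi(t,0,\cdot)_\#\mu_0$. Hence $t\mapsto\widetilde\chi(t,0,\cdot)|_K$ solves \eqref{eq:ode}, so it equals $Z_t$, and $\nu_t=\mu_t$.
\end{proof}

\section{Proof of convergence to an eigenfunction}\label{sec:conv}

We now work under the assumptions of Theorem~\ref{th:conv}. By Lemma~\ref{lem:cont}, $\mu^\star\in X$ and $g_t\to g:=g_{\mu^\star}$ in $C^1$. We must show that $g\equiv0$.

\subsection{Two elementary lemmas}

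\begin{lemma}[Prescribed endpoint]\label{lem:line}
For every $s\ge0$ and $\bar\omega\in B$, there is a characteristic that starts in $\{0\}\times B$ at time $0$ and satisfies $\omega(s)=\bar\omega$.
\end{lemma}

\begin{proof}
For $r\in\R$, take the characteristic that is at $(r,\bar\omega)$ at time $s$. Its initial weight $a(0)$ depends continuously on $r$, and $|a(0)-r|\le sG_s$ by \eqref{eq:speed}. By the intermediate value theorem, $a(0)=0$ for some $r$. Moreover $\omega(0)\in B$, because characteristics that start outside $\R\times B$ are constant.
\end{proof}

\begin{lemma}[A monotone quantity]\label{lem:mono}
Suppose that $\max g>0$. There are $\eta>0$, $T\ge0$ and a $C^1$ function $h\ge0$ on $M$, supported in $B$ and not identically zero, with the following property. Along every characteristic, $L(t):=a(t)\,h(\omega(t))$ satisfies, for all $t\ge T$,
\begin{itemize}
\item[(a)] $\dot L(t)\ge\eta\,h(\omega(t))\ge0$;
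\item[(b)] $\dot a(t)\ge\eta$ whenever $L(t)\neq0$.
\end{itemize}
\end{lemma}

\begin{proof}
The set of critical values of $g$ is compact, since $g$ has compact support, and it is null by Sard's theorem. It therefore misses some interval $[\alpha,\beta]$ with $0<\alpha<\beta<\max g$. Choose a nondecreasing $\zeta\in C^1(\R)$ that vanishes on $(-\infty,\alpha]$ and equals $1$ on $[\beta,\infty)$. Set $h:=\zeta\circ g$ and $\eta:=\alpha/2$.

Where $h>0$, we have $g>\alpha$. The gradient $\nabla h=\zeta'(g)\nabla g$ vanishes outside the compact set $\{\alpha\le g\le\beta\}$, on which $|\nabla g|$ is bounded away from zero. Since $g_t\to g$ in $C^1$, there is $T$ such that, for $t\ge T$,
\[
g_t\ge\eta\ \text{ on }\{h>0\},\qquad\nabla h\cdot\nabla g_t\ge0\ \text{ on }M.
\]
By \eqref{eq:char}, $\dot L=hg_t+a^2\,\nabla h\cdot\nabla g_t$, which gives (a). If $L\neq0$, then $h(\omega)>0$ and $\dot a=g_t(\omega)\ge\eta$, which is (b).
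\end{proof}

\subsection{Identification of the limit}

\begin{proof}[Proof of Theorem~\ref{th:conv}]
Suppose that $g\not\equiv0$. Pushing a measure forward by $(a,\omega)\mapsto(-a,\omega)$ changes the signs of $u_\mu$ and $g_\mu$. This reflection preserves \eqref{eq:char} and Hypothesis~\ref{hyp}, so we may assume that $\max g>0$. Take $\eta$, $T$ and $h$ from Lemma~\ref{lem:mono}. Choose $\bar\omega\in B$ and $s>T$ such that
\[
h(\bar\omega)>0,\qquad \eta(s-T)>TG_T.
\]

We claim that the characteristic given by Lemma~\ref{lem:line} has $L(s)>0$. Assume instead that $L(s)\le0$. By (a), $L$ is nondecreasing on $[T,s]$ and $\dot L(s)>0$, so $L<0$ on $[T,s)$. Then (b), together with $a(0)=0$ and \eqref{eq:speed}, gives
\[
a(s)\ge a(T)+\eta(s-T)\ge-TG_T+\eta(s-T)>0.
\]
Thus $L(s)=a(s)h(\bar\omega)>0$ after all, and the claim follows.

Let $A\subset\Theta$ be the set of initial points of the characteristics with $L(s)>0$. It is open, and by the claim it meets $\{0\}\times B\subset\Supp\mu_0$. Hence $\mu_0(A)>0$. For $t\ge s$, every characteristic starting in $A$ has $L(t)>0$ by (a), and so $\dot a(t)\ge\eta$ by (b). Therefore
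\[
\|v_t\|_{\mu_t}^2=\int_\Theta|\partial_t\chi(t,0,\theta)|^2\,d\mu_0(\theta)\ge\eta^2\mu_0(A)>0
\qquad\text{for all }t\ge s.
\]
This contradicts Theorem~\ref{th:exist}(iv). So $g\equiv0$, and $V^C_{\mu^\star}=-a\,g(\omega)$ vanishes on $\Theta$.
\end{proof}

\section{Conclusion and perspectives}

We have recovered the existence, uniqueness and identification theorems of \cite{DE} for every bounded potential and every $d\ge2$, with no assumption added. We have not revisited the truncated minimizing movements of \cite[Propositions 1 and 2]{DE}, on which these theorems do not depend.

As in \cite{DE}, convergence of the curve is a hypothesis, and the limiting eigenvalue is not claimed to be the lowest one. Section~\ref{sec:conv} uses the Schr\"odinger structure only through the finite dissipation and the $C^1$ convergence of $g_t$ to a smooth, compactly supported function. The argument may therefore be useful for other constrained problems in which the network is linear in a scalar output weight.

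\end{document}
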